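# Counting Gaps: Scale-Free Error Bounds for Robust Cutpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of classifiers built from cutpoints, with a cost of order $\log(1/\gamma)$ for each cutpoint at distance at least $\gamma$ from the data. We prove that $1/\gamma$ can be replaced, with the same constants, by the number of clusters that the observed attribute values form at scale $\gamma$. This number never exceeds $1/\gamma$, and it can stay bounded as $\gamma\to0$, which improves a bound of order $(\log m)/m$ to one of order $1/m$. We extend the result to decision trees and to hypotheses with sample errors. We also show that the bound is attained up to an absolute constant, and that it fails if the clusters are counted at scale $c\gamma$ for any $c>1$.

*Keywords:* Logical analysis of data, Cutpoints, Generalization error, Data-dependent bounds, Margins

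## 1. Cutpoints in the logical analysis of data

### 1.1. Binarization and patterns

Logical analysis of data (LAD) handles a numerical observation $x\in\mathbb R^d$ by means of tests $x_j\ge a$, where $a$ belongs to a finite set $\mathcal A^{(j)}$ of *cutpoints* for attribute $j$; see [6]. Cutpoints are usually selected from the *candidate cutpoints*, the midpoints between consecutive observed values.

A pattern is a conjunction of tests and negated tests. It describes a *box*, a product of intervals $[\alpha,\alpha')$ whose $j$th factor has its endpoints in $\mathcal A^{(j)}\cup\{\pm\infty\}$. The resulting classifier is the indicator function of a union of boxes.

### 1.2. Absolute and relative robustness

Anthony and Ratsaby [2] call a cutpoint robust if it is far from every observed value of its attribute, and they show that robustness improves the guarantee on predictive accuracy. Their guarantee compares the empty space around a cutpoint with the whole range of the attribute.

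We compare it with the other empty spaces in the data. The cost of a cutpoint will be logarithmic in the number of gaps that are at least half as long as its own. A cutpoint in a very narrow gap is therefore cheap, provided that almost all the other gaps are much narrower.

## 2. Measuring predictive accuracy

### 2.1. The model, and the bound of Anthony and Ratsaby

Let $P$ be a Borel probability measure on $Z=\mathbb R^d\times\{0,1\}$, and let $\mathbf s\in Z^m$ be a sample drawn from $P^m$. The *error* of a classifier $h$ is $\mathrm{er}_P(h)=P\{(x,b):h(x)\ne b\}$. Its *sample error* $\mathrm{er}_{\mathbf s}(h)$ is the fraction of $\mathbf s$ that it misclassifies. We write $\mathbb N=\{1,2,\dots\}$.

Let $h$ be a union of at most $N$ boxes on cutpoint sets of sizes $l_1,\dots,l_d\in\mathbb N$, and let $\Gamma=(\gamma_1,\dots,\gamma_d)$. Following [2], $h$ is *$\Gamma$-robust* on $\mathbf s$ if $\mathrm{er}_{\mathbf s}(h)=0$ and $|x_j-a|\ge\gamma_j$ for every sample point $x$, every $j$ and every $a\in\mathcal A^{(j)}$. For data and cutpoints in $[0,1]$, the main theorem of [2] states that, with probability at least $1-\delta$, every $\Gamma$-robust $h$ satisfies

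$$
\mathrm{er}_P(h)<\frac2m\left(\sum_{j=1}^d(l_j+2)\log_2\frac{16}{\gamma_j}+N+2N\sum_{j=1}^d\log_2(l_j+2)+\log_2\frac2\delta\right).\tag{1}
$$

### 2.2. Other earlier work

Further bounds for LAD and box-based classifiers appear in [1, 3, 11], and VC bounds for decision trees in [12]. Shah, Marchand and Corbeil [13] give Occam and PAC-Bayes bounds for conjunctions of threshold tests. As in (1), these compare the width of an interval around each threshold with the range of the attribute.

Among general methods, the classical growth-function bound [5] has versions that use the number of labelings of the sample [7] or empirical covering numbers [4]. An empirical covering number at scale $\gamma$ is still of order at least $1/\gamma$ when the values fill an interval densely, whereas our count treats such an interval as one cluster. Hanneke and Kontorovich [9] sharpen the logarithmic factors for all consistent hypotheses by using the version space compression size. Section 3.3 gives an example in which our bound is of smaller order than any bound common to all consistent hypotheses.

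The idea of letting the sample rank the hypotheses comes from the luckiness framework [14]. Our proof also uses a known device: the $k$th moment of the error is bounded by adding $k$ observations and appealing to exchangeability. See Zhivotovskiy [15] and the recent margin bound for support vector machines in [10]. The new ingredient is a procedure that identifies the added observations from the lengths of the gaps.

### 2.3. Gaps and clusters

Let $U=\{u_1<\dots<u_k\}$ be a nonempty set of reals. Its *inner gaps* are the intervals $(u_i,u_{i+1})$. Such a gap *begins* at $u_i$ and *ends* at $u_{i+1}$. We regard $\mathbb R\setminus[u_1,u_k]$ as a single *outer gap* of infinite length, which begins at $u_k$ and ends at $u_1$. Thus exactly one gap begins, and exactly one ends, at each point of $U$.

**Definition 2.1.** *For $\gamma\in(0,\infty]$, let $K(U,\gamma)$ be the number of gaps of $U$ of length at least $\gamma$. When $U$ is the set of values of attribute $j$ in $\mathbf s$, we write $K_j(\gamma)$.*

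Equivalently, $K(U,\gamma)$ is the number of clusters obtained by linking points at distance less than $\gamma$. We shall use the following facts, which hold for the outer gap as well:

- the gap beginning at $u$ has length at least $\gamma$ if and only if $U\cap(u,u+\gamma)=\emptyset$;
- the gap ending at $v$ has length at least $\gamma$ if and only if $U\cap(v-\gamma,v)=\emptyset$.

## 3. The generalization error bounds

### 3.1. The main bound

**Theorem 3.1.** *Let $P$ be any distribution on $\mathbb R^d\times\{0,1\}$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $\Gamma\in(0,\infty)^d$ and all $l_1,\dots,l_d,N\in\mathbb N$. If $h$ is a union of at most $N$ boxes on cutpoint sets of sizes $l_1,\dots,l_d$, and $h$ is $\Gamma$-robust on $\mathbf s$, then*

$$
\mathrm{er}_P(h)<\frac2m\left(\sum_{j=1}^d(l_j+2)\log_2\bigl(16K_j(\gamma_j)\bigr)+N+\log_2\Delta+\log_2\frac4\delta\right).\tag{2}
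$$

*Here $\Delta$ is the number of labelings of the sample points by unions of at most $N$ boxes on the cutpoints of $h$.*

Whenever (1) applies, (2) is at least as strong. To see this, take one cutpoint of attribute $j$ together with the $K_j(\gamma_j)$ values that begin a gap of length at least $\gamma_j$. These points lie in $[0,1]$ and are pairwise at least $\gamma_j$ apart. Hence

$$
K_j(\gamma_j)\le\min\{1/\gamma_j,\;m\}.
$$

Also, there are $b=\prod_j\binom{l_j+2}{2}$ boxes, so

$$
\Delta\le(b+1)^N\le2^{-Nd}\prod_j(l_j+2)^{2N}.
$$

Substituting these estimates in (2) gives (1). The bound (2) needs no restriction on the range of the data, and it is unaffected by a change of units in any attribute.

### 3.2. A more general bound

We deduce Theorem 3.1 from a result that allows sample errors and assesses each cutpoint separately. In this result, a cutpoint is measured only against the observations on which it is actually tested.

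**Definition 3.2.** A *scheme* $\sigma$ consists of stages $(j_i,l_i,D_i)$, for $i=1,\dots,n$, and a nonempty family $\mathcal F$ of functions $\prod_{i}\{0,\dots,l_i\}\to\{0,1\}$. Here $j_i$ is an attribute, $l_i\in\mathbb N$, and $D_i\subseteq\prod_{t<i}\{0,\dots,l_t\}$.

A *fit* $g$ of $\sigma$ to $\mathbf s$ chooses gaps at each stage and a function $f\in\mathcal F$. It processes a point $x$ by building a *record* $(r_1,\dots,r_n)$, as follows.

- Stage $i$ *applies* to $x$ if $(r_1,\dots,r_{i-1})\in D_i$. If it does not apply, then $r_i=0$.
- Let $U_i$ be the set of values of attribute $j_i$ among the sample points to which stage $i$ applies. We require $|U_i|\ge l_i$, and the fit chooses $l_i$ distinct gaps of $U_i$.
- Suppose stage $i$ applies to $x$. If $x_{j_i}$ lies in a chosen gap, then $g$ stops and *abstains*. Otherwise $r_i$ is the number of chosen inner gaps to the left of $x_{j_i}$.
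- If $g$ never abstains, then $g(x)=f(r_1,\dots,r_n)$.

A fit never abstains on a sample point. **We count abstentions as errors.** A bound on $\mathrm{er}_P(g)$ therefore holds for every placement of cutpoints inside the chosen gaps.

There are countably many schemes. Fix a probability distribution $\pi$ on them before drawing the sample. For a fit $g$, let $2\gamma_i\in(0,\infty]$ be the length of the shortest gap chosen at stage $i$, and put $K_i=K(U_i,\gamma_i)$. Define

$$
C(g)=\ln\frac1{\pi(\sigma)}+\sum_{i=1}^n\ln\left(10K_i(K_i+1)\,4^{l_i}\binom{6K_i}{l_i}\right).
$$

Let $\Delta(g)$ be the number of labelings of the sample points obtained by keeping the gaps of $g$ and varying $f\in\mathcal F$.

**Theorem 3.3.** *For every $P$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$, simultaneously for all schemes.*

*(a) Every fit $g$ with $\mathrm{er}_{\mathbf s}(g)=0$ satisfies*

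$$
\mathrm{er}_P(g)\le\frac{320}{111\,m}\left(C(g)+\ln\Delta(g)+\ln\frac{40}{3\delta}\right).
$$

*(b) Every fit $g$ satisfies*

$$
\mathrm{er}_P(g)\le\mathrm{er}_{\mathbf s}(g)+4\sqrt{\frac{\mathrm{er}_{\mathbf s}(g)\,\Lambda}{m}}+\frac{4\Lambda}m,
$$

*where $\Lambda=C(g)+\ln|\mathcal F|+4\ln\bigl(m\,\mathrm{er}_{\mathbf s}(g)+3\bigr)+\ln(1/\delta)$.*

For example, consider a decision tree with $L\ge1$ internal nodes, each of which splits the sample points that reach it. Take one stage per node, with $l_i=1$ and with $D_i$ describing the path to that node, and let $|\mathcal F|=1$. There are at most $4^L2^{L+1}d^L$ choices of shape, leaf labels and attributes. Giving total weight $2^{-L}$ to these choices, we obtain

$$
C(g)\le3\sum_{i=1}^L\ln K_i+O(L\ln 2d),
$$

where $K_i$ is computed from the observations that reach node $i$.

### 3.3. The size of the improvement

A natural place for a cutpoint is a valley of the density. There, $K_j$ and $1/\gamma_j$ behave very differently.

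**Proposition 3.4.** *Suppose attribute $j$ takes values in $[0,1]$ and has, on $(0,1)$, a density between $c_1|x-a|^\alpha$ and $c_2|x-a|^\alpha$, where $a\in(0,1)$ and $c_1,c_2,\alpha>0$. Let $2\gamma$ be the length of the gap containing $a$. For each $\eta>0$ there is a constant $A$ such that, for all large $m$, with probability at least $1-\eta$,*

$$
1/\gamma\ge m^{1/(1+\alpha)}/A\qquad\text{and}\qquad K_j(\gamma)\le A.
$$

Suppose every attribute is of this kind, and $h$ is a consistent hypothesis built on the midpoints of these gaps. For fixed $d,N,\delta,\eta$, with probability at least $1-d\eta$, the bound (2) is $O(1/m)$ while (1) is $\Omega((\log m)/m)$. Computing (2) requires no knowledge of the density or of $a$.

For a concrete case, take $d=2$. With probability $1/2$ the observation is $(1,1)$, labeled 1. Otherwise it is $(t,1-t)$, labeled 0, where $t$ has density $4|t-\frac12|$ on $[0,1]$. Let $\beta$ be the midpoint of the gap of the first attribute that contains $\frac12$. The pattern $(x_1\ge\beta)\wedge(x_2\ge1-\beta)$ is consistent, and (2) certifies that its error is $O(1/m)$.

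On the other hand, the largest probability mass between consecutive observed values of $t$ is of order $(\log m)/m$ with probability tending to 1; see [8]. A pattern $(x_1\ge a_1)\wedge(x_2\ge a_2)$ can cover half of that mass and remain consistent. So every bound common to all consistent hypotheses of this class, including those obtained from [5, 7] and the version space bounds of [9], is $\Omega((\log m)/m)$ here.

### 3.4. Sharpness

**Proposition 3.5.** *Let $d$ be even, $l\in\mathbb N$ and $\mu=2l+8d$. Let $n\ge\mu^2$ and $m\ge dn\ln n$ be integers, and put $\gamma=1/(n+1)$. There is a distribution on $[0,1]^d\times\{0,1\}$, with labels given by a single pattern, for which the following all hold with probability at least $3/4$:*

- *$K_j(\gamma)\le n+1$ for every $j$;*
- *$K_j(c\gamma)\le1+3\mu/2$ for every $j$ and every $c>1$;*
- *some $(\gamma,\dots,\gamma)$-robust union of $l$ boxes, with $l$ cutpoints per attribute, has error at least $dl\ln n/(8m)$.*

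For this hypothesis and $\delta=1/2$, the bound (2) is $O(dl\ln n/m)$ with an absolute implied constant. Thus (2) is attained up to a constant factor throughout this range. The same example shows that, in this range, a bound using only the parameters of (1) can improve on (1) by at most a constant factor.

The scale in Theorem 3.1 is exactly optimal. Fix $d$, $l$ and $c>1$, and let $n\to\infty$. The numbers $K_j(c\gamma)$ stay bounded while $m\,\mathrm{er}_P(h)\to\infty$. Hence (2) is false with $K_j(c\gamma_j)$ in place of $K_j(\gamma_j)$, however much its constants are increased.

## 4. Choosing cutpoints

For a candidate cutpoint $\beta$ of attribute $j$, lying in a gap of length $2\rho$, define its *rank* to be $\mathrm{rk}(\beta)=K_j(\rho)$. All ranks can be found by sorting, in time $O(dm\log m)$.

Consider a disjunction of patterns with $M$ literals in all, built on a set $\mathcal B$ of $L$ candidate cutpoints. Give each cutpoint its own stage, applying to all points, and let $\mathcal F$ contain only this disjunction. The disjunction is specified by a string of $M$ literals, each marked according to whether it ends a pattern. We may therefore choose $\pi$ so that $\pi(\sigma)\ge2^{-L}d^{-L}2^{-M}(4L)^{-M}$. Each stage contributes at most $\ln(480\,\mathrm{rk}(\beta)^3)$ to $C(g)$, and so

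$$
C(g)\le\sum_{\beta\in\mathcal B}\bigl(3\ln\mathrm{rk}(\beta)+\ln(960d)\bigr)+M\ln(8L).\tag{3}
$$

In (3), a single poor cutpoint does not raise the cost of the others, and unused attributes enter only through $\ln d$.

Cutpoint selection is expressed as a set-covering problem in [6], and [2] proposes weights that decrease with robustness. Inequality (3) supplies specific weights:

$$
\begin{aligned}
\text{minimize}\quad&\sum_\beta\bigl(3\ln\mathrm{rk}(\beta)+\ln(960d)\bigr)y_\beta\\
\text{subject to}\quad&\sum_{\beta\text{ separates }x,x'}y_\beta\ge1\quad\text{for all oppositely labeled sample points }x,x',\\
&y_\beta\in\{0,1\}.
\end{aligned}
$$

The objective is exactly the sum over $\mathcal B$ in (3), and it does not depend on the units of measurement. The greedy algorithm of [2] can be run with these weights.

## 5. Proofs of the bounds

Suppose we add to $\mathbf s$ some $k$ observations on which a fit errs. We construct a randomized decoder that, without using the order of the enlarged sample, has a good chance of identifying the additions. Since no such decoder can beat guessing on an independent sample, errors must be rare.

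Two things can obstruct the decoder. The additions may fill a chosen gap; we deal with this by requiring them to leave one end of the gap empty, which loses only half of the probability. They may also split other gaps into many long pieces, so that the chosen gap no longer stands out. In that case most long gaps begin at an added point, and this helps the decoder to remove such points.

### 5.1. Recovering gaps on a line

The following procedure has parameters $l,K\in\mathbb N$. Its input is a finite set $V\subset\mathbb R$, and it maintains a set $W$, initially $V$. It fails if $W$ is ever empty or an instruction cannot be carried out.

`Recover`$(l,K)$

1. Let $\mathcal L$ consist of the $6K$ longest gaps of $W$, or all the gaps if there are fewer, with ties broken by position. With probability $9/10$, choose a gap uniformly from $\mathcal L$, delete its beginning from $W$, and repeat this step. Otherwise continue.
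2. Choose $l$ distinct gaps uniformly from $\mathcal L$. Let $v_1<\dots<v_l$ be their ends.
3. For each $t$, independently draw $n_t\ge0$ with $\mathbb P(n_t=k)=\frac14(\frac34)^k$. Then, $n_t$ times, delete the beginning of the gap that currently ends at $v_t$.
4. Return $W$ and the gaps of $W$ ending at $v_1,\dots,v_l$.

Put
$$
w(l,K)=\left(10\cdot4^l\binom{6K}{l}\right)^{-1}.
$$

**Lemma 5.1.** *Let $\emptyset\ne U\subseteq V$ and $K(U,\gamma)\le K$. Let $G_1,\dots,G_l$ be distinct gaps of $U$, and suppose that $V\cap(v-\gamma,v)=\emptyset$ for the end $v$ of each $G_t$. Call a run* correct *if it returns these gaps and a set $W\supseteq U$. Then*

$$
\mathbb E\Bigl[\mathbb I[\text{correct}]\,(4/3)^{|V\setminus W|}\Bigr]\ge w(l,K).
$$

**Proof:** We use induction on $|V\setminus U|$. Call a gap *long* if its length is at least $\gamma$. If a long gap of $V$ begins at $u\in U$, then the gap of $U$ beginning at $u$ is also long. Hence at most $K$ long gaps of $V$ begin in $U$.

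Suppose first that $V$ has at most $6K$ long gaps, as it does when $V=U$. They all belong to $\mathcal L$. By hypothesis, they include the $l$ gaps of $V$ having the same ends as $G_1,\dots,G_l$. With probability at least $\bigl(10\binom{6K}{l}\bigr)^{-1}$, the procedure leaves step 1 immediately and selects these gaps. With $e_0=\sum_t|V\cap G_t|$, step 3 then deletes exactly the points of $V\cap\bigcup_tG_t$ with probability at least $4^{-l}(3/4)^{e_0}$. Such a run is correct and has $|V\setminus W|=e_0$, which gives the inequality.

Now suppose that $V$ has more than $6K$ long gaps. Then $\mathcal L$ consists of $6K$ long gaps, at least $5K$ of which begin outside $U$. With probability at least $\frac9{10}\cdot\frac56=\frac34$, the first action deletes a point of $V\setminus U$. The procedure then restarts on a smaller set that still satisfies the hypotheses. By induction, the expectation is at least $\frac34\cdot\frac43\,w(l,K)$. □

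Call this procedure $\mathtt{Recover}^-$, and let $\mathtt{Recover}^+$ be its mirror image under $x\mapsto-x$. Lemma 5.1 holds for $\mathtt{Recover}^+$ under the hypothesis that $V\cap(u,u+\gamma)=\emptyset$ for the beginning $u$ of each $G_t$.

### 5.2. Recovering the added observations

We treat the two parts of Theorem 3.3 together, writing $\nu=m\,\mathrm{er}_{\mathbf s}(g)$.

- In *case (a)*, only fits with $\nu=0$ are considered, $\lambda=3/8$, and $\omega(g)=1/\Delta(g)$.
- In *case (b)*, all fits are considered, $\lambda\in(0,3/8]$ is fixed, and $\omega(g)=(1-\lambda)^\nu/|\mathcal F|$.

For each sign, the decoder below takes a finite sequence in $Z$ and discards some of its entries. It fails if any call to `Recover` fails.

$\mathtt{Decode}^\pm$

1. Draw a scheme $\sigma$ from $\pi$. For each stage, independently draw $K_i\in\mathbb N$ with $\mathbb P(K_i=K)=1/(K(K+1))$.
2. For $i=1,\dots,n$, consider the surviving entries to which stage $i$ applies, according to their records so far. Run $\mathtt{Recover}^\pm(l_i,K_i)$ on the set $V$ of their values of attribute $j_i$. Discard those among them whose value lies in $V\setminus W$. Use the returned gaps to extend the record of every survivor, as in Definition 3.2.
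3. In case (a), choose uniformly among the distinct labelings of the survivors given by $\mathcal F$, and discard every entry that this labeling misclassifies. In case (b), choose $f$ uniformly from $\mathcal F$, and discard each survivor misclassified by $f$ independently with probability $\lambda$.
4. Output the set of indices of all discarded entries.

For $\mathbf z=(z_1,\dots,z_k)\in Z^k$, let $Q^\pm(\mathbf s,\mathbf z)$ be the probability that the output on input $(\mathbf s,\mathbf z)$ is $\{m+1,\dots,m+k\}$.

Given a fit $g$ to $\mathbf s$, let $B\subseteq Z$ be the set on which it abstains. Let $E\subseteq Z\setminus B$ be the set on which it gives the wrong label. We define two subsets of $B$. Suppose $g$ abstains on $z=(x,b)$ at stage $i$, with $x_{j_i}$ in a chosen gap that begins at $u$ and ends at $v$. Then

$$
z\in B^-\iff x_{j_i}\notin(v-\gamma_i,v),\qquad z\in B^+\iff x_{j_i}\notin(u,u+\gamma_i).
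$$

These two intervals are disjoint: for an inner gap $v-u\ge2\gamma_i$, and for the outer gap $v\le u$. Hence $B=B^-\cup B^+$. Define

$$
\phi_g^\pm=\tfrac34\,\mathbb I[B^\pm]+\lambda\,\mathbb I[E].
$$

Since $\lambda\le3/8$,

$$
\frac12\left(\int\phi_g^-\,dP+\int\phi_g^+\,dP\right)\ge\frac38P(B)+\lambda P(E)\ge\lambda\,\mathrm{er}_P(g).\tag{4}
$$

**Lemma 5.2.** *For every fit $g$ to $\mathbf s$ under consideration, every $k\ge0$, every $\mathbf z\in Z^k$ and either sign,*

$$
Q^\pm(\mathbf s,\mathbf z)\ge e^{-C(g)}\,\omega(g)\prod_{t=1}^k\phi_g^\pm(z_t).
$$

**Proof:** We treat the sign $-$; the other sign uses the mirror image of Lemma 5.1 in the same way. Write $\phi=\phi_g^-$. We may assume that $\pi(\sigma)>0$ and that $\phi(z_t)>0$ for all $t$.

Say that the decoder is *on track* before stage $i$ if:

- it drew the scheme and all the numbers $K_t$ belonging to $g$;
- at each earlier stage it returned the gaps chosen by $g$;
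- it has discarded no entry of $\mathbf s$.

A returned set $W$ is disjoint from the returned gaps. So, when the decoder is on track, $g$ does not abstain on any survivor before stage $i$, and each survivor has the same partial record as under $g$.

Condition on any history that is on track before stage $i$, where $1\le i\le n+1$. Let $X$ index the surviving entries of $\mathbf z$. We claim that the conditional probability of the desired output is at least

$$
\omega(g)\prod_{t=i}^nw(l_t,K_t)\prod_{t\in X}\phi(z_t).\tag{5}
$$

We prove this by downward induction on $i$.

For $i=n+1$, each surviving $z_t$ lies outside $B$ and has $\phi(z_t)>0$. It therefore lies in $E$, and $\phi(z_t)=\lambda$. In case (a), the survivors have at most $2^{|X|}\Delta(g)$ labelings, and the labeling given by $g$ errs exactly on the entries indexed by $X$. The probability of success is thus at least $2^{-|X|}/\Delta(g)\ge\omega(g)\lambda^{|X|}$. In case (b), the decoder succeeds if it selects the function of $g$, keeps the $\nu$ misclassified entries of $\mathbf s$, and discards the entries indexed by $X$. This has probability $\omega(g)\lambda^{|X|}$.

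Now let $i\le n$. The set $V$ formed at stage $i$ contains $U_i$. Let $v$ be the end of a gap chosen by $g$ at this stage. The interval $(v-\gamma_i,v)$ lies inside that gap. If it contained a value in $V$, that value would come from a surviving $z_t$ on which $g$ abstains at stage $i$. This $z_t$ would lie in $B\setminus B^-$, contradicting $\phi(z_t)>0$. So Lemma 5.1 applies with $U=U_i$ and $\gamma=\gamma_i$.

A correct run of `Recover` leaves the decoder on track, with some surviving index set $X'\subseteq X$. Each value in $V\setminus W$ accounts for at least one member of $X\setminus X'$. As $\phi\le3/4$,

$$
\prod_{t\in X'}\phi(z_t)\ge(4/3)^{|V\setminus W|}\prod_{t\in X}\phi(z_t).
$$

Apply the induction hypothesis after each correct run and take the expectation. Lemma 5.1 then gives (5).

Finally, the decoder is on track before stage 1 with probability $\pi(\sigma)\prod_i(K_i(K_i+1))^{-1}$. Multiplying this by (5) for $i=1$ proves the lemma. □

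### 5.3. From recovery to generalization

**Proposition 5.3.** *In either case, with probability at least $1-\delta$, every fit under consideration satisfies*

$$
\lambda\left(1-\frac\lambda5\right)m\,\mathrm{er}_P(g)\le C(g)+\ln\frac1{\omega(g)}+\ln\frac5{\lambda\delta}.\tag{6}
$$

**Proof:** A fit is specified by its scheme, its function $f$, and indices of sample points at which the chosen gaps end. There are countably many such specifications. Hence the set $\Omega$ of samples for which some fit violates (6) is measurable, and on $\Omega$ we can measurably select the first violating fit $g=g_{\mathbf s}$.

Fix $k\ge0$ and draw $(\mathbf s,\mathbf z)$ from $P^{m+k}$. The decoder treats the indices symmetrically, so all $k$-element sets of indices are equally likely outputs. Therefore

$$
\mathbb E\,Q^\pm(\mathbf s,\mathbf z)\le\binom{m+k}{k}^{-1}\le\frac{k!}{m^k}.
$$

Apply Lemma 5.2 on $\Omega$ and integrate over $\mathbf z$. For either sign,

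$$
\mathbb E\left[\mathbb I[\Omega]\,e^{-C(g)}\omega(g)\left(\int\phi_g^\pm\,dP\right)^k\right]\le\frac{k!}{m^k}.
$$

Average over the two signs. The convexity of $y\mapsto y^k$ and (4) give

$$
\mathbb E\left[\mathbb I[\Omega]\,e^{-C(g)}\omega(g)\,\frac{(\lambda m\,\mathrm{er}_P(g))^k}{k!}\right]\le1.
$$

Put $\tau=1-\lambda/5$. Multiplying by $(1-\tau)\tau^k$ and summing over $k\ge0$, we obtain

$$
\mathbb E\left[\mathbb I[\Omega]\,\frac\lambda5\,e^{-C(g)}\omega(g)\,e^{\tau\lambda m\,\mathrm{er}_P(g)}\right]\le1.
$$

On $\Omega$ the integrand exceeds $1/\delta$, because $g$ violates (6). Thus $P^m(\Omega)\le\delta$. □

**Proof of Theorem 3.3:** Part (a) is (6) with $\lambda=3/8$.

For part (b), apply Proposition 5.3 with $\lambda=1/q$ and confidence parameter $2\delta/q^2$, for every integer $q\ge3$. These confidence parameters sum to less than $\delta$. For $\lambda\le1/3$ we have

$$
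\ln\frac1{1-\lambda}\le\frac\lambda{1-\lambda},\qquad\frac1{(1-\lambda)(1-\lambda/5)}\le1+2\lambda,\qquad\frac1{1-\lambda/5}\le\frac{15}{14}.
$$

So, with probability at least $1-\delta$, for all $q\ge3$ and all fits,

$$
m\,\mathrm{er}_P(g)\le\nu+\frac{2\nu}q+\frac{15q}{14}\left(C(g)+\ln|\mathcal F|+\ln\frac{5q^3}{2\delta}\right).
$$

Take $q=\max\{3,\lceil\sqrt{\nu/\Lambda}\,\rceil\}$. Since $\Lambda\ge1$, we have $q\le\nu+3$, so the expression in parentheses is at most $\Lambda$. Also $\sqrt{\nu/\Lambda}\le q\le3+\sqrt{\nu/\Lambda}$. It follows that $m\,\mathrm{er}_P(g)\le\nu+4\sqrt{\nu\Lambda}+4\Lambda$. □

**Proof of Theorem 3.1:** For $N,k_1,\dots,k_d\in\mathbb N$, consider the scheme whose $j$th stage applies to all points and chooses $k_j$ gaps of attribute $j$. Let $\mathcal F$ consist of the indicator functions of unions of at most $N$ products of intervals in $\prod_j\{0,\dots,k_j\}$. Give this scheme the weight

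$$
\pi(\sigma)=2^{-N}\prod_{j=1}^d\frac{(3/2)^{k_j}}{k_j!\,(e^{3/2}-1)}.
$$

These weights sum to 1. Suppose that the event of Theorem 3.3(a) holds.

Let $h$ be as in Theorem 3.1. For each $j$, choose the gaps that contain a cutpoint of $h$, and let $k_j\le l_j$ be their number. Each has length at least $2\gamma_j$, so the cluster count of stage $j$ is at most $K_j(\gamma_j)$.

Outside the chosen gaps, each test $x_j\ge a$ with $a\in\mathcal A^{(j)}$ is either constant or equivalent to a test $r_j\ge t$. Thus there is a fit $g$ that agrees with $h$ wherever it does not abstain. It satisfies $\mathrm{er}_{\mathbf s}(g)=0$ and $\mathrm{er}_P(h)\le\mathrm{er}_P(g)$. Conversely, on the sample, each test $r_j\ge t$ is either constant or equivalent to a test $x_j\ge a$ with $a\in\mathcal A^{(j)}$. Hence $\Delta(g)\le\Delta$.

For $K,k\in\mathbb N$,

$$
10K(K+1)4^k\binom{6K}{k}\cdot\frac{k!\,(e^{3/2}-1)}{(3/2)^k}\le20(e^{3/2}-1)K^2(16K)^k<\frac{70}{256}(16K)^{k+2}.
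$$

Since $\frac{40}3\cdot\frac{70}{256}<4$, this gives

$$
C(g)+\ln\frac{40}{3\delta}<N\ln2+\sum_{j=1}^d(l_j+2)\ln\bigl(16K_j(\gamma_j)\bigr)+\ln\frac4\delta.
$$

Finally $320/111<2/\ln2$, so Theorem 3.3(a) yields (2). □

### 5.4. The examples

**Proof of Proposition 3.4:** Put $y=m^{-1/(1+\alpha)}$. The interval $(a-ty,a+ty)$ has probability at most $2c_2t^{1+\alpha}/m$. For a sufficiently small constant $t>0$, it contains no sample value with probability at least $1-\eta/3$, and then $\gamma\ge ty$.

For a constant $T$ and large $m$, each of $(a-Ty,a)$ and $(a,a+Ty)$ has probability at least $c_1T^{1+\alpha}/((1+\alpha)m)$. If $T$ is sufficiently large, both contain sample values with probability at least $1-\eta/3$, and then $\gamma\le Ty$.

Starting from $a$, divide the line into open cells of length $ty/2$. Every inner gap of length at least $ty$ contains an empty cell lying within $[0,1]$. If the $i$th cell on either side of $a$ lies within $[0,1]$, its probability is at least $c_3i^\alpha/m$, where $c_3=c_1(t/2)^{1+\alpha}/(1+\alpha)$. Therefore

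$$
\mathbb E\,K_j(ty)\le1+2\sum_{i\ge1}e^{-c_3i^\alpha},
$$

which is finite and independent of $m$. By Markov's inequality, $K_j(ty)$ is bounded by a constant with probability at least $1-\eta/3$. Since $K_j(\gamma)\le K_j(ty)$ when $\gamma\ge ty$, the result follows. □

**Proof of Proposition 3.5:** For $1\le q\le d/2$ and $1\le i\le n$, let $x^{q,i}$ have coordinates $2q-1$ and $2q$ equal to $i\gamma$ and $1-i\gamma$, and all other coordinates equal to 1. Give each of these points label 0 and probability $p$, where $(1-p)^m=\mu/n$. Put the remaining probability on $(1,\dots,1)$, with label 1. The labels are given by the pattern $\bigwedge_j(x_j\ge1-\gamma/2)$.

Since $y/2\le1-e^{-y}\le y$ on $[0,1]$, and $n\ge\mu^2$,

$$
\frac{\ln n}{4m}\le p\le\frac{\ln n}m.
$$

In particular $(d/2)np\le1/2$, so the distribution is well defined.

Let $X_q$ be the number of points $x^{q,i}$ absent from the sample. Its mean is $\mu$. Its variance is at most $\mu$, because $(1-2p)^m\le(1-p)^{2m}$. By Chebyshev's inequality and a union bound, with probability at least $1-2d/\mu\ge3/4$,

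$$
l\le\mu/2\le X_q\le3\mu/2\qquad\text{for all }q.
$$

Assume this holds. Every attribute takes values in $\{\gamma,2\gamma,\dots,1\}$, so $K_j(\gamma)\le n+1$. An inner gap longer than $\gamma$ contains an unobserved value $i\gamma$ with $1\le i\le n$. Hence $K_j(c\gamma)\le1+3\mu/2$ for all $c>1$.

For each $q$, choose distinct indices $i(q,1),\dots,i(q,l)$ of absent points. Let $h$ be the union of the boxes

$$
B_r=\bigl\{x:\ x_{2q-1}\ge i(q,r)\gamma\ \text{ and }\ x_{2q}\ge1-i(q,r)\gamma\ \text{ for all }q\bigr\},\qquad r=1,\dots,l.
$$

The box $B_r$ contains $(1,\dots,1)$, and the negative points it contains are exactly the $d/2$ absent points $x^{q,i(q,r)}$. So $h$ is consistent, and its error is $(d/2)lp\ge dl\ln n/(8m)$. Each cutpoint is an unobserved multiple of $\gamma$, and so lies at distance at least $\gamma$ from every observed value of its attribute. □

## 6. Conclusions

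We have shown that the cost of a robust cutpoint is controlled by the number of gaps at least half as long as its own. The resulting bound implies that of [2], applies to unbounded data, and can be smaller by a factor of order $\log m$ for a fixed distribution. It extends to decision trees and to hypotheses with sample errors, and it gives explicit weights for cutpoint selection.

The fraction one half cannot be increased, and the logarithmic dependence on the count is necessary. We have not determined the best numerical constants.
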